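\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pty}{\operatorname{par}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Growth Rates of Communication in Decentralized Supervisory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized supervisory control, local supervisors report to a fusion site that takes the control decision. We study how many bits the reports need for behaviors of length at most $n$, when the supervisors know $n$ and have unrestricted memory. Let $f$ be nondecreasing and polynomial-time computable, with $f(2n)=O(f(n))$. We show that some regular plant and specification need $\Theta(f(n))$ bits if and only if $f(n)=O(n)$. Our main result removes the plant. If $f(2n)/f(n)\to 2^\theta$ with $\theta<1$, then some regular specification needs $\Theta(f(n))$ bits in the plant that allows all words. Three supervisors and eight events suffice for $\theta<1/2$. For small $\theta$, every cyclic architecture suffices once its events are replaced by enough copies. Consequently, the growth exponents of communication are exactly the numbers in $[0,1]$ that are upper limits of computable sequences of rationals. For a class of at most logarithmic functions $f$, we also obtain specifications that need $2^{\Theta(f(n))}$ separable sublanguages to cover their words of length at most $n$.

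\medskip\noindent\textbf{\textit{Index terms---}} Discrete-event systems, Decentralized supervisory control, Separability, Communication complexity
\end{abstract}

\section{Introduction}
In the framework of Ramadge and Wonham~\cite{RW87}, a plant is a finite automaton, and a supervisor decides after each sequence of events which controllable events may follow. In the decentralized version of Rudie and Wonham~\cite{RW92}, nobody needs to see the whole sequence. Each local supervisor issues a report on the part it has seen, and a fusion rule turns the reports into a control action.

Think of several signal boxes on a railway network, each keeping a log of its own section. Before releasing a train, a dispatcher asks every box for a report. A yes-or-no answer may be too little, and the complete logs are more than one would like to transmit. The question is how long the reports have to be.

The usual architectures fix this length in advance. Coobservability~\cite{RW92} concerns reports of one bit. Inference-based~\cite{KT07} and multi-decision~\cite{CK11} architectures allow a larger constant. At the other extreme, joint observability~\cite{Tr04} allows the complete logs.

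Komenda and Masopust~\cite{KM} handle a specification that is not separable by forwarding every occurrence of selected events to other supervisors, until it becomes separable. They point out that the selection should keep the communication small. Forwarding produces, in general, traffic proportional to the length of the behavior. This raises the question of what the true need of a finite-state specification can be, between a constant and a linear amount.

One might expect very few possibilities. Tesson and Th\'erien~\cite{TT05} proved that a regular language whose positions are divided between two parties in the worst way has deterministic communication complexity $O(1)$, $\Theta(\log n)$ or $\Theta(n)$. The same three rates are the only ones for simultaneous messages.

In this paper, we show that decentralized control has no such short list. Call $f$ a \emph{rate} if it is nondecreasing, polynomial-time computable, and satisfies $f(2n)=O(f(n))$. Every rate in $O(n)$ is, up to a constant factor, the optimal length of reports for a regular plant and specification with three supervisors (Theorem~\ref{thm:plant}). Neither interaction nor randomness helps in these examples.

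These examples rely on a plant that correlates the observations in a way no supervisor can check. Our main result (Theorem~\ref{thm:main}) is that the specification alone can force the same variety. Every rate with $f(2n)/f(n)\to2^\theta$, $\theta<1$, occurs in the one-state plant that allows all words. This includes $\log^* n$, $\log^5 n$, $n^{2/7}$ and $n^{9/10}\log n$. Three supervisors suffice for $\theta<1/2$. For $\theta<1/(k-1)$, every cyclic architecture of $k$ supervisors suffices if each event is replaced by $k$ copies (Theorem~\ref{thm:cyclic}).

The lower bounds of the main result concern reports sent simultaneously. For unbounded rates with $f(n)=O(\log n)$ and $f(n^2)=O(f(n))$, we extend them to interactive protocols and to covers by separable sublanguages (Theorem~\ref{thm:slow}). Finally, we determine the set of all growth exponents (Theorem~\ref{thm:exp}) and show that no algorithm tells two essentially different rates in $O(n)$ apart (Theorem~\ref{thm:rice}).

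The closest earlier work asks whether a constant number of bits suffices. Yin~\cite{Yin} proved this undecidable for one-bit reports and the exclusive-or fusion rule. Barcel\'o, Figueira and Morvan~\cite{BFM} related the corresponding separation problem for automatic relations to colorings of automatic graphs, and regular colorability was recently shown undecidable~\cite{Col}. Chattopadhyay et al.~\cite{CKK} studied regular languages of bounded multiparty complexity. These results do not describe how an unbounded cost can grow.

We use several known ideas. Comparing a computation with its own shift is the classical encoding behind Post's correspondence problem~\cite{HU}. Pointer functions with particular exponents, such as $1/2$, are familiar in communication complexity~\cite{NW,BGKL,VW}. The counting argument of Lemma~\ref{lem:lower} comes from that work~\cite{NW,BGKL}, and Theorem~\ref{thm:slow} uses the discrepancy method of Babai, Nisan and Szegedy~\cite{BNS}. Theorem~\ref{thm:exp} is modeled on Meyerovitch's description of the entropy dimensions of subshifts of finite type~\cite{Mey}. Our contribution is a finite-state mechanism that tunes the amount of relevant data to a prescribed function, and its embedding into a plant without constraints, with matching bounds.

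\section{Preliminaries}
For basic notions of discrete-event systems, see~\cite{CL}. An \emph{architecture} is a tuple $(A_i)_{i=1}^k$ of finite alphabets. Supervisor $i$ observes the events of $A_i$. We put $A=\bigcup_i A_i$ and write $P_i\colon A^*\to A_i^*$ for the projection that erases the other events.

A language $M$ is \emph{decomposable} with respect to $L$ if $M=L\cap\bigcap_i P_i^{-1}P_i(M)$. Equivalently, $M=L\cap\bigcap_iP_i^{-1}(M_i)$ for some languages $M_i\subseteq A_i^*$. It is \emph{separable} if this holds with $L=A^*$.

A relation on words is \emph{rational} if a finite transducer recognizes it~\cite{Ber}. Rational relations are closed under union, under restriction to regular sets of inputs and outputs, and under block encoding of letters. Suppose that the input and output alphabets are disjoint. Spelling out the transitions of the transducer gives a regular language whose pairs of projections form exactly the relation. We call it an \emph{interleaving} of the relation.

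Logarithms are binary, $[t]=\{1,\dots,t\}$, and $a\cdot b$ is the inner product of bit vectors modulo two.

\subsection{Decentralized Decisions and Their Cost}
A \emph{problem} consists of an architecture, a prefix-closed regular plant language $L\subseteq A^*$, and a regular specification $K\subseteq L$. The plant is \emph{free} if $L=A^*$.

A \emph{scheme} with $c$-bit reports for horizon $n$ consists of maps $D_i\colon A_i^*\to\{0,1\}^c$ and a Boolean fusion rule $\Phi$ such that
\[
 s\in K\iff \Phi\bigl(D_1(P_1(s)),\dots,D_k(P_k(s))\bigr)=1
 \qquad\text{for all $s\in L$ with $|s|\le n$.}
\]
The least such $c\ge1$ is denoted by $\cost(n)$; it is infinite if there is no scheme. Complete observations are the best possible reports. Hence a cost that is always finite is $O(n)$.

This is the observation problem of~\cite{Tr04,Yin} with the size of the reports as a parameter. It is also a control problem. Add a new event $e$, let it be the only controllable one, and take the plant $L\cup Le$ and the specification $L\cup Ke$. A scheme then decides when to enable $e$.

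In a \emph{randomized} scheme, the supervisors and the fusion site share random bits and may err with probability $1/3$ on each word. In an \emph{interactive protocol}, the supervisors broadcast bits that depend on their observations and on the earlier bits. The transcript determines the answer, and all bits are counted.

Finally, $\cov(n)$ is the least number of sublanguages of $K$, each decomposable with respect to $L$, whose union contains all words of $K$ of length at most $n$. In the free plant, it counts separable sublanguages.

\subsection{Rates}
A \emph{rate} is a nondecreasing function $f$ on the positive integers, with positive integer values, that is computable in time polynomial in $\log n$ and satisfies $f(2n)=O(f(n))$. For $0\le\alpha\le\beta$, let $\RR[\alpha,\beta]$ be the set of rates for which there is a constant $C$ with
\[
 C^{-1}(n'/n)^\alpha\le f(n')/f(n)\le C\,(n'/n)^\beta\qquad\text{for all } n\le n'.
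\]
A rate has \emph{index} $\theta$ if $f(2n)/f(n)\to2^\theta$. By monotonicity, it then lies in $\RR[\max\{0,\theta-\eta\},\theta+\eta]$ for every $\eta>0$.

All our measures are monotone in the horizon. For a rate $f$, a lower bound $\Omega(f(n))$ at a horizon $O(n)$ therefore gives the same bound at horizon $n$. We use this without further comment. Constants may depend on the architecture and on the rate.

\section{Main Idea of the Approach}
A finite automaton cannot check that a word of length $m$ carries at most $g(m)$ bits of data, unless $g$ is very simple. We therefore allow too much data, but arrange that the decision is then easy.

Two supervisors each see a purported computation. If the correct decision is $0$, the two computations are equal. If it is $1$, the second is the first shifted by one step. A faulty computation differs from its shift, and one bit from each supervisor reveals the difference. A correct computation equals its shift, so the supervisors must fall back on the data attached to it. Since the computation is correct, it controls how much data there is.

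Let $\sigma\colon\Gamma^*\to\Gamma^*$ be a total rational function, let $r_0\in\Gamma^*$, and put $r_{i+1}=\sigma(r_i)$. A \emph{frame} is a word $x_0\#x_1\#\cdots x_t\#$ with $t\ge0$ and \emph{rows} $x_i\in\Gamma^*$, where $\#\notin\Gamma$. The frames $r_0\#\cdots r_t\#$ are called \emph{histories}. The \emph{shift}
\[
 S(x_0\#\cdots x_t\#)=r_0\#\sigma(x_0)\#\cdots\sigma(x_{t-1})\#
\]
is a rational function. It preserves the number of rows and fixes every history. After $e$ applications of $S$, the first $e$ rows are correct, so every frame eventually becomes a history. Let $\pty(x)$ be the parity of the least $e$ for which $S^e(x)$ is a history. Then
\begin{equation}\label{eq:par}
 S(x)=x\ \text{ if $x$ is a history},\qquad \pty(S(x))\ne\pty(x)\ \text{ otherwise}.
\end{equation}

A special letter $\bullet$ marks the places where data may be attached.

\begin{lemma}\label{lem:hist}
Let $g$ be a rate with $g(m)=O(m)$. We can choose $\Gamma\ni\bullet$, $\sigma$ and $r_0$ so that
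\begin{enumerate}
\item a history of length $m$ contains at most $g(m)$ letters $\bullet$, and
\item for every $m$, some history of length $O(m)$ contains at least $g(m)$ letters $\bullet$.
\end{enumerate}
If $g(m)=O(m/\log m)$, we can also ensure that each $r_i$ contains at most one letter $\bullet$. Both constructions are effective, given a polynomial-time Turing machine for $g$.
\end{lemma}

\begin{proof}
A row consists of a control symbol and a bounded number of blocks. One application of $\sigma$ can test regular conditions, change the control symbol, and apply a rational function to each block. In particular, it can perform a step of a Turing machine, double or erase a unary block, delete a letter, or decrement a binary number. On words not covered below, $\sigma$ returns $\eps$.

Put $\Delta_1=g(2)$ and $\Delta_j=g(2^j)-g(2^{j-1})$ for $j\ge2$. The rows are produced in stages $j=1,2,\dots$. Stage $j$ starts from the block $1^j$ and has three phases.

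In the first phase, a Turing machine produces the blocks $1^{j+1}$ and $1^j$ and the binary representation of $\Delta_j$. These rows have total length polynomial in $j$.

In the second phase, a block of one letter is doubled $j$ times, with $1^j$ serving as a counter, and is then erased. These rows have total length $O(2^j)$, and one of them has length at least $2^j$.

The third phase produces exactly $\Delta_j$ letters $\bullet$. In general, we convert $\Delta_j$ to unary by Horner's rule, one binary digit per step. We then turn the resulting letters into $\bullet$ for a single row and erase them. This takes total length $O(j^2+\Delta_j)=O(2^j)$. If $g(m)=O(m/\log m)$, we may instead count $\Delta_j$ down in binary and put one $\bullet$ into each of the $\Delta_j$ rows. This takes total length $O(j+j\Delta_j)=O(2^j)$. At the end, only the block $1^{j+1}$ is kept.

The first $j$ stages have total length $O(2^j)$ and contain $g(2^j)$ letters $\bullet$. This gives the second claim. If the last $\bullet$ of a history belongs to stage $j$, the history has length at least $2^j$ and at most $g(2^j)$ such letters. This gives the first claim.
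\end{proof}

\section{Decomposability and Communication}
We now attach data to the frames. The following lemma is also the building block for the free plant.

\begin{lemma}\label{lem:cell}
Let $g$ be a rate with $g(m)=O(m/\log m)$. There are rational relations $E_0,E_1\subseteq\{0,1\}^+\times\{0,1\}^+$ and a map $\chi\colon\{0,1\}^+\to\{0,1\}^+$ with the following properties.
\begin{enumerate}
\item $|\chi(u)|\le g(|u|)+1$ for all $u$.
\item If $(u,v)\in E_b$, then $b$ is determined, by a fixed rule, from $\chi(u)$ and the first $|\chi(u)|$ bits of $\chi(v)$ (all of $\chi(v)$ if it is shorter). In particular, $E_0\cap E_1=\emptyset$.
\item For every $m$, there are words $u_a$ of length $O(m)$, indexed by $a\in\{0,1\}^{g(m)}$, such that $(u_a,u_{a'})\in E_{a\cdot a'}$ for all $a,a'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:hist} with at most one $\bullet$ per row. A \emph{marked frame} is a frame in which every $\#$ carries a bit. This bit must be $0$ unless the preceding row contains $\bullet$. The sequence of these bits is the \emph{data}. For marked frames $u$ and $v$, let
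\begin{itemize}
\item $(u,v)\in E_0$ if their frames are equal and their data have inner product $0$;
\item $(u,v)\in E_1$ if the frame of $v$ is the shift of the frame of $u$ and their data have inner product $1$.
\end{itemize}
The relation $E_0$ is clearly rational. A transducer for $E_1$ writes row $i+1$ of $v$ while it reads row $i$ of $u$. It remembers the bit it wrote after row $i$ of $v$ until it reads the bit after row $i$ of $u$. Thus it can accumulate the inner product, and $E_1$ is rational.

For a marked frame $u$ with frame $x$, let $\chi(u)$ start with $\pty(x)$. If $x$ is a history, append the bits of the rows that contain $\bullet$. On other words, let $\chi$ be $0$. Property~1 follows from Lemma~\ref{lem:hist}.

Let $(u,v)\in E_b$. If the first bits of $\chi(u)$ and $\chi(v)$ differ, then the frames differ and $b=1$. If they agree, then by~\eqref{eq:par} the frames are equal, and $b=1$ is possible only for a history. In this case, $b$ is the inner product of the remaining bits of $\chi(u)$ and $\chi(v)$, where the empty inner product is $0$. This proves property~2.

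For property~3, take a history of length $O(m)$ with at least $g(m)$ rows containing $\bullet$. Put the bits of $a$ on the first $g(m)$ of these rows, and $0$ elsewhere.

Finally, encode the letters by binary blocks of equal length. The three properties are preserved because $g$ is nondecreasing.
\end{proof}

\begin{theorem}\label{thm:plant}
Let $f$ be a rate. There is a problem with $\cost(n)=\Theta(f(n))$ if and only if $f(n)=O(n)$. Three supervisors suffice, and two suffice if $f(n)=O(n/\log n)$. For unbounded $f$, these problems can be chosen so that $\cov(n)=2^{\Theta(f(n))}$ and randomized interactive protocols need $\Omega(f(n))$ bits.
\end{theorem}

\begin{proof}
We have seen that $f(n)=O(n)$ is necessary. For the converse, take $g=f$. We define disjoint regular languages $B_0$ and $B_1$, let $L$ be the prefix closure of $(B_0\cup B_1)\$$, and put $K=B_1\$$. The new event $\$$ is observed by all supervisors, and each reports whether it has occurred.

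Suppose that $f(n)=O(n/\log n)$. Let $B_b$ be an interleaving of the relation $E_b$ of Lemma~\ref{lem:cell}. Supervisor~1 observes the input $u$ and reports $\chi(u)$. Supervisor~2 observes the output $v$ and reports the first $f(n)+1$ bits of $\chi(v)$.

In the general case, take interleavings of the identity on frames and of the shift. Supervisor~1 observes the input frame and supervisor~2 the output frame. After each $\bullet$ of the input frame, insert a bit observed by supervisor~1 and a bit observed by supervisor~3. Let $B_0$ consist of the words from the identity whose two bit vectors have inner product $0$. Let $B_1$ consist of the words from the shift with inner product $1$.

Supervisors~1 and~2 report the values of $\pty$ on their frames. If its frame is a history, supervisor~1 adds its bits, of which there are at most $f(n)$. Supervisor~3 reports its first $f(n)$ bits. By~\eqref{eq:par}, the answer is $1$ if the parities differ. If they agree, it is the inner product for a history, and $0$ otherwise.

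In both cases, $\cost(n)=O(f(n))$. On words beyond the horizon, let a supervisor whose report would be too long send a special symbol. The rule above is valid at every length whenever this symbol is absent. Hence the words of $L$ with the same reports as a given word of $K$ of length at most $n$ form a decomposable sublanguage of $K$. This gives $\cov(n)\le2^{O(f(n))}$.

For the lower bounds, both plants contain words $w(a,a')$ of length $O(n)$, indexed by $a,a'\in\{0,1\}^{f(n)}$, with $w(a,a')\in K$ if and only if $a\cdot a'=1$. They all use one fixed history. One observation depends only on $a$, another only on $a'$, and the third, if present, on neither. Lemmas~\ref{lem:lindsey} and~\ref{lem:disc} in the appendix, with $\delta=2^{-f(n)/2}$, give the bounds on covers and interactive protocols. A scheme is a special interactive protocol. Since also $\cost(n)\ge1$, we obtain $\cost(n)=\Omega(f(n))$.
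\end{proof}

\section{Communication in the Free Plant}
In Theorem~\ref{thm:plant}, the plant guarantees that the two frames are equal or shifted. In the free plant, the supervisors have to check this themselves. A supervisor that checks it learns the answer and could report it in one bit. We therefore give the checking supervisor many instances and hide from it which one matters.

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Let $f$ be a rate of index $\theta<1$. There are an architecture and a regular specification whose cost in the free plant is $\Theta(f(n))$. For unbounded $f$, the lower bound also holds for randomized schemes. If $\theta<1/2$, one fixed architecture with three supervisors and eight events suffices.
\end{theorem}

\begin{proof}
The case $\theta<1/2$ is part of Theorem~\ref{thm:cyclic} below. If $0<\theta<1$, then $\theta<1/(2-\theta)$. Hence there is a rational $\gamma\ge0$ with $\gamma<\theta<1/(2-\gamma)$, and Theorem~\ref{thm:window} below applies.
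\end{proof}

\begin{example}
To obtain the cost $n^{1/3}$, use Lemma~\ref{lem:cell} with $g(m)=\lceil\sqrt m\,\rceil$. A behavior is a list of pairs $(u,v)$, one of which is selected. The first supervisor sees all the words $u$ and the selection. The second sees all the words $v$ and the selection. The third sees the pairs but not the selection.

The third supervisor reports the answers for all pairs with $|u|>n^{2/3}$. There are at most $n^{1/3}$ of them. If the selected pair is not among them, the other two supervisors settle it with $O(g(n^{2/3}))=O(n^{1/3})$ bits. Lists of $n^{1/3}$ pairs of length $n^{2/3}$ will show that this is optimal.\qed
\end{example}

\subsection{Construction of the Specification}\label{sec:constr}
Fix $d\ge1$ and a rate $g$ with $g(m)=O(m/\log m)$. We use the pairwise disjoint alphabets
\[
 X=\{0_X,1_X\}\cup O,\qquad Y=\{0_Y,1_Y\}\cup Q,\qquad Z_i=\{0_i,1_i\}\quad(i\in[d]),
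\]
where $O=\{o_1,\dots,o_d\}$ and $Q=\{q_1,\dots,q_d\}$. Let $B_b$ be an interleaving of the relation $E_b$ of Lemma~\ref{lem:cell}, with the input written in $X$ and the output in $Y$. A \emph{cell} is a word
\[
 o_j\,z_1\cdots z_d\,q_j\,w\qquad\text{with } j\in[d],\ z_i\in Z_i,\ w\in B_0\cup B_1 .
\]
Its \emph{level} is $j$, and its \emph{value} is the bit $b$ with $w\in B_b$. If $w$ represents the pair $(u,v)$, the \emph{size} of the cell is $|u|$. Let $F$ be the set of all concatenations of cells.

A word of $F$ defines a tree. The root is the whole sequence of cells. The nodes of depth $i$ are the segments obtained by cutting the sequence before every cell of level at most $i$. Thus the nodes of depth $d$ are the cells. A node of depth $i-1$ \emph{points} to its first child that contains the letter $1_i$, if there is one. The \emph{selected cell}, if it exists, is the one reached from the root by following the pointers.

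The specification $K_{d,g}$ consists of the words of $F$ whose selected cell exists and has value $1$. Since $d$ is fixed, selection is first-order definable on the sequence of cells. The value of a cell is a regular property. Hence $K_{d,g}$ is regular, and a generator for it can be computed.

On a word of $F$, a supervisor that observes $X$ or $Y$ knows the tree. If it also observes $Z_i$, it knows all pointers from depth $i-1$ to depth $i$. If it observes $X$, it knows all sizes. If it observes $X\cup Y$, it knows all values.

\begin{lemma}\label{lem:format}
Suppose that each of the alphabets $X\cup Y$, $Y\cup Z_1\cup\dots\cup Z_d$ and $X\cup Z_i$, $i\in[d]$, is observed by some supervisor. Then $F$ is separable.
\end{lemma}

\begin{proof}
Every word of $F$ satisfies the following conditions, each of which is checked by one supervisor.
\begin{enumerate}
\item Its projection to $X\cup Y$ lies in $\bigl(\bigcup_j o_jq_j(B_0\cup B_1)\bigr)^*$.
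\item For each $i$, its projection to $O\cup Z_i$ lies in $(OZ_i)^*$.
\item Its projection to $Z_1\cup\dots\cup Z_d\cup Q$ lies in $(Z_1\cdots Z_dQ)^*$.
\end{enumerate}
Conversely, conditions 2 and 3 imply that $O$, $Q$ and each $Z_i$ contribute equally many letters. They also place the $e$th letters of $Z_1,\dots,Z_d$, in this order, between the $e$th letter of $O$ and the $e$th letter of $Q$. Together with condition~1, this shows that the word is in $F$.
\end{proof}

One extra bit per supervisor thus rejects all words outside $F$. In our schemes, we may assume that the behavior lies in $F$.

We next define the words used for lower bounds. Let $t,m\ge1$ and $\ell=g(m)$. Let $a$ and $b$ assign vectors $a_\tau,b_\tau\in\{0,1\}^\ell$ to all $\tau\in[t]^d$, and let $\pi\in[t]^d$. The word $s(a,b,\pi)$ has one cell for each $\tau$, in lexicographic order, with the levels chosen to give the complete $t$-ary tree. Cell $\tau$ represents the pair $(u_{a_\tau},u_{b_\tau})$ from Lemma~\ref{lem:cell}, and it contains $1_i$ exactly when $\tau_i=\pi_i$. The word has length $O(t^dm)$, and
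\begin{equation}\label{eq:hard}
 s(a,b,\pi)\in K_{d,g}\iff a_\pi\cdot b_\pi=1 .
\end{equation}
A supervisor \emph{misses} an alphabet if it observes none of its events. Its observation of $s(a,b,\pi)$ does not depend on $a$ if it misses $X$. Likewise, it does not depend on $b$ if it misses $Y$, or on $\pi_i$ if it misses $Z_i$.

\begin{lemma}\label{lem:lower}
Let $0\le p,h\le d$. Suppose that each of the $k$ supervisors
\begin{itemize}
\item[(i)] misses $X$, or
\item[(ii)] misses $Y$ and all but at most $p$ of the alphabets $Z_i$, or
\item[(iii)] misses all but at most $h$ of the alphabets $Z_i$.
\end{itemize}
Then every randomized scheme with $c$-bit reports that works for all words $s(a,b,\pi)$ satisfies
\[
 c\ge\tfrac1{26k}\min\{t^{d-p}g(m),\,t^{d-h}\}.
\]
\end{lemma}

\begin{proof}
For $j\in[\ell]$, let $b^j$ assign the $j$th unit vector to every cell. By~\eqref{eq:hard}, the correct answer on $s(a,b^j,\pi)$ is the $j$th bit of $a_\pi$. Choose $a$, $j$ and $\pi$ uniformly, and fix the random bits of the scheme so that the average error is at most $1/3$.

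For a given $a$, form a table of the reports that the supervisors of kinds (ii) and (iii) send as $j$ and $\pi$ vary. A supervisor of kind (ii) contributes at most $t^p$ reports, and one of kind (iii) at most $t^h\ell$. The table therefore has at most $kc(t^p+t^h\ell)$ bits. The reports of kind (i) do not depend on $a$. Hence the table determines the output of the scheme for every pair $(j,\pi)$.

The table thus predicts the $t^d\ell$ bits of $a$ with average error at most $1/3$. By subadditivity of entropy and concavity of the binary entropy function $H$, the entropy of $a$ given the table is at most $H(1/3)\,t^d\ell$. Since $1-H(1/3)>1/13$, we obtain $kc(t^p+t^h\ell)\ge t^d\ell/13$, and the claim follows.
\end{proof}

The next lemma chooses $g$ for a given target $f$. Its proof is in the appendix.

\begin{lemma}\label{lem:inv}
Let $f\in\RR[\alpha,\beta]$. Let $\kappa$ be a positive integer and $\rho$ a positive rational with $(\kappa+\rho)\beta<1$. Put
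\[
 \alpha'=\frac{\rho\alpha}{1-\kappa\alpha},\qquad \beta'=\frac{\rho\beta}{1-\kappa\beta}<1 .
\]
There is a rate $g\in\RR[\alpha',\beta']$ such that $g(\lceil n/f(n)^\kappa\rceil)=\Theta(f(n)^\rho)$. A machine for $g$ can be computed from a machine for $f$.
\end{lemma}

Since $\beta'<1$, this $g$ satisfies $g(m)=O(m/\log m)$.

\subsection{Polynomial Rates}
To get close to linear cost, we let each supervisor that sees $X$ know only a small part of the pointers.

\begin{theorem}\label{thm:window}
For every rational $\gamma\in[0,1)$, there is an architecture with the following property. If $\gamma<\alpha\le\beta<1/(2-\gamma)$ and $f\in\RR[\alpha,\beta]$, then some regular specification has cost $\Theta(f(n))$ in the free plant. The lower bound holds for randomized schemes.
\end{theorem}

\begin{proof}
Write $\gamma=1-p/d$ with $1\le p\le d$. The supervisors observe
\[
 X\cup Y,\qquad Y\cup Z_1\cup\dots\cup Z_d,\qquad\text{and}\qquad
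 X\cup\bigcup_{i\in I}Z_i\quad\text{for each } I\subseteq[d],\ |I|=p .
\]
We call them the \emph{checker}, the \emph{selector}, and \emph{supervisor $I$}.

Apply Lemma~\ref{lem:inv} with $\kappa=1$ and $\rho=1-\gamma$, and take $K=K_{d,g}$. For $M=\lceil n/f(n)\rceil$, we have $g(M)=\Theta(f(n)^{1-\gamma})$. Moreover, $\alpha>\gamma$ implies $\alpha'=(1-\gamma)\alpha/(1-\alpha)>\gamma$.

For the lower bound, use Lemma~\ref{lem:lower} with $h=0$, $m=M$ and $t=\lfloor f(n)^{1/d}\rfloor$. The words have length $O(n)$, and both $t^{d-p}g(M)$ and $t^d$ are $\Omega(f(n))$.

The upper bound must also cover unbalanced trees and cells of different sizes. We first prove the following claim. \emph{Let $T$ be a set of $N\ge1$ cells that is known to all supervisors $I$. Each of them can list at most $N^\gamma$ cells of $T$ so that, if the selected cell is in $T$, it appears in some list.}

Let $y\in T$, and let $y_0,\dots,y_d=y$ be the path from the root to $y$. Write $N(x)$ for the number of cells of $T$ in a node $x$, and put $\lambda_i(y)=N(y_i)/N(y_{i-1})$. Then $\prod_{i=1}^d\lambda_i(y)=1/N$. Call $y$ \emph{$I$-consistent} if $y_{i-1}$ points to $y_i$ for all $i\in I$. Supervisor $I$ lists the $I$-consistent cells $y\in T$ with
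\[
 \prod_{i\notin I}\lambda_i(y)\ge N^{-\gamma}.
\]

Consider a random walk from the root. At a step $i\in I$, it follows the pointer. At a step $i\notin I$, it moves to a child $x$ with probability proportional to $N(x)$. It stops if the step is undefined. The walk reaches an $I$-consistent cell $y\in T$ with probability $\prod_{i\notin I}\lambda_i(y)$. Hence the list has at most $N^\gamma$ entries.

The selected cell $y$ is $I$-consistent for every $I$. Let $I$ consist of the indices of the $p$ smallest numbers $\lambda_i(y)$. The product of the other $d-p$ numbers is at least $(1/N)^{(d-p)/d}=N^{-\gamma}$. Thus supervisor $I$ lists $y$, which proves the claim.

Now let $J=\lceil\log M\rceil$. For $0\le j\le J$, class $j$ consists of the cells with size in $(2^{j-1},2^j]$. It has at most $2n/2^j$ members. The remaining cells form the class of \emph{long} cells, which has at most $n/M\le f(n)$ members. The \emph{label} of a long cell is its rank among the long cells. The label of any other cell, with pair $(u,v)$, is $\chi(u)$. All supervisors $I$ know the classes and the labels.

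The checker reports the values of all long cells, in order. The selector reports whether a selected cell exists. If so, it adds the position of this cell in the sequence and the first $g(2^J)+1$ bits of its $\chi(v)$. Each supervisor $I$ applies the claim to every nonempty class and reports the positions and labels of the listed cells.

The fusion site finds the label of the selected cell in one of the lists. If the cell is long, it reads the value from the checker's report. Otherwise it uses property~2 of Lemma~\ref{lem:cell}.

The checker and the selector send $O(f(n))$ bits. The positions and ranks in the lists take $O(n^\gamma\log^2n)$ bits, which is $O(f(n))$ because $\alpha>\gamma$. Since $g\in\RR[\alpha',\beta']$ and $\alpha'>\gamma$, the remaining labels take
\[
 O\Bigl(\sum_{j=0}^J (n/2^j)^\gamma g(2^j)\Bigr)
 =O\Bigl((n/2^J)^\gamma g(2^J)\sum_{j=0}^J2^{-(\alpha'-\gamma)(J-j)}\Bigr)
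 =O\bigl(f(n)^\gamma f(n)^{1-\gamma}\bigr)
\]
bits. Thus $\cost(n)=O(f(n))$.
\end{proof}

\subsection{Cyclic Architectures}\label{sec:cyclic}
An architecture is \emph{acyclic} if its alphabets can be arranged in a tree so that, for every event, the alphabets containing it form a subtree. Otherwise it is \emph{cyclic}. The \emph{expansion} of an architecture with $k$ supervisors replaces each event by $k$ copies that have the same observers.

We first place the specification of Section~\ref{sec:constr} into the expansion of a given cyclic architecture. Unused events are forbidden in $F$, which their observers can check. Lemma~\ref{lem:bfmy} in the appendix leaves two cases.

In the first case, a set $W$ of at least three events lies in no alphabet, but each of its proper subsets lies in some alphabet. Different maximal proper subsets need different supervisors, so $|W|\le k$. Put $d=|W|-2$, and form each of $X,Y,Z_1,\dots,Z_d$ from the copies of a different event of $W$. Then $F$ is separable by Lemma~\ref{lem:format}.

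In the second case, there are events $e_1,\dots,e_r$, $r\ge4$, two of which have a common observer exactly when they are cyclically consecutive. Put $d=1$. Form $Y$ from copies of $e_1$ and $X$ from copies of $e_2$. For $3\le j\le r$, let $Z^j=\{0^j,1^j\}$ consist of two copies of $e_j$. In every cell, replace $0_1$ by $0^30^4\cdots0^r$ and $1_1$ by $1^31^4\cdots1^r$, where the superscripts are indices.

In the proof of Lemma~\ref{lem:format}, replace conditions 2 and 3 by the requirement that the projections to $O\cup Z^3$, to each $Z^j\cup Z^{j+1}$, and to $Z^r\cup Q$ lie in
\[
 (OZ^3)^*,\qquad \{0^j0^{j+1},\,1^j1^{j+1}\}^*,\qquad (Z^rQ)^*,
\]
respectively. The same argument shows that $F$ is separable. We say that a supervisor observes $Z_1$ if it observes some $Z^j$.

In both cases, $d\le k-2$, the language $F$ is separable, and the following holds.
\begin{itemize}
\item[($*$)] Every supervisor misses at least one of $X,Y,Z_1,\dots,Z_d$. For each of these alphabets $U$, some supervisor $S_U$ observes all the others.
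\end{itemize}

\begin{theorem}\label{thm:cyclic}
Consider the expansion of a cyclic architecture with $k$ supervisors. If $f\in\RR[0,\beta]$ with $\beta<1/(k-1)$, then some regular specification has cost $\Theta(f(n))$ in the free plant. For unbounded $f$, the lower bound holds for randomized schemes. If $\beta<1/2$, the same is true of the architecture $(X\cup Y,\,X\cup Z_1,\,Y\cup Z_1)$ with $d=1$, which has eight events.
\end{theorem}

\begin{proof}
In all these cases, ($*$) holds and $(d+1)\beta<1$. Apply Lemma~\ref{lem:inv} with $\kappa=d$ and $\rho=1$, and take $K=K_{d,g}$. Put $t=f(n)$ and $M=\lceil n/t^d\rceil$, so that $g(M)=\Theta(t)$.

By ($*$), Lemma~\ref{lem:lower} applies with $p=d$, $h=d-1$ and $m=M$. Its words have length $O(n)$, and it gives the bound $\Omega(\min\{g(M),t\})=\Omega(f(n))$.

For the upper bound, let the \emph{weight} of a node be the total size of its cells. Call a node \emph{heavy} if its weight exceeds $1/t$ times the weight of its parent. Every node has fewer than $t$ heavy children.

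Supervisor $S_{Z_i}$ follows the pointers from the root to depth $i-1$. From each heavy child of the node reached, it follows the remaining pointers and reports the value of the resulting cell. It reports $0$ where a pointer is missing.

Supervisor $S_Y$ reports whether a selected cell exists. If the path to this cell contains a heavy node, it reports the depth $i$ of one such node and its rank among its heavy siblings. The value of the selected cell can then be read from the report of $S_{Z_i}$.

If the path contains no heavy node, the selected cell has size at most $n/t^d\le M$, and $S_Y$ reports its $\chi(u)$. Supervisor $S_X$ always reports the first $g(M)+1$ bits of $\chi(v)$ for the selected cell. Lemma~\ref{lem:cell} then gives the value. All reports have $O(t+g(M))=O(f(n))$ bits.
\end{proof}

\subsection{Interacting Supervisors and Separable Covers}
If the supervisors may interact, one of them can announce the position of the selected cell with $O(\log n)$ bits. Our specifications therefore give no larger lower bounds for interactive protocols. Up to that threshold, they do give matching bounds. The next theorem applies, for example, to $\log^*n$, $\log\log n$ and $\sqrt{\log n}$.

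\begin{theorem}\label{thm:slow}
Let $f$ be an unbounded rate with $f(n)=O(\log n)$ and $f(n^2)=O(f(n))$. On the expansion of any cyclic architecture, there is a regular specification in the free plant such that $\cost(n)=\Theta(f(n))$, $\cov(n)=2^{\Theta(f(n))}$, and randomized interactive protocols need $\Omega(f(n))$ bits.
\end{theorem}

\begin{proof}
Take $K=K_{d,f}$, placed as in Section~\ref{sec:cyclic}. Besides the checks for $F$, supervisor $S_Y$ reports whether a selected cell exists and, if so, its $\chi(u)$. Supervisor $S_X$ reports the first $f(n)+1$ bits of its $\chi(v)$. As in Theorem~\ref{thm:plant}, this gives $\cost(n)=O(f(n))$ and $\cov(n)\le2^{O(f(n))}$.

Let $t=m=\lceil n^{1/(d+1)}\rceil$. The words $s(a,b,\pi)$ have length $O(n)$. By the assumptions on $f$, both $\ell=f(m)$ and $\log t$ are $\Omega(f(n))$. Choose $a$, $b$ and $\pi$ uniformly. By ($*$), the indicator of a separable language on these words has the form
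\[
 \varphi(a,\pi)\,\psi(b,\pi)\prod_{i=1}^d\xi_i(a,b,\pi),
\]
where all factors are $0$ or $1$, and $\xi_i$ does not depend on $\pi_i$. Put
\[
 G_{a,b}(\pi)=\varphi(a,\pi)\,\psi(b,\pi)\,(-1)^{a_\pi\cdot b_\pi}.
\]
Jensen's inequality and Lemma~\ref{lem:box} in the appendix give
\[
 \Bigl|\E_{a,b,\pi}\,G_{a,b}(\pi)\prod_i\xi_i\Bigr|^{2^d}
 \le \E_{\pi^0,\pi^1}\,\E_{a,b}\prod_{\omega\in\{0,1\}^d}G_{a,b}(\pi^\omega).
\]

With probability at least $1-d/t$, the tuples $\pi^0$ and $\pi^1$ differ in every coordinate. Then the $2^d$ cells $\pi^\omega$ are distinct. Fix the data of all other cells. The product is now a function of $a$, times a function of $b$, times the sign of an inner product of length $2^d\ell$. By Lemma~\ref{lem:lindsey}, its expectation is at most $2^{-\ell}$ in absolute value.

By~\eqref{eq:hard}, Lemma~\ref{lem:disc} therefore applies with $\delta=(d/t+2^{-\ell})^{1/2^d}=2^{-\Omega(f(n))}$. This gives all three lower bounds.
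\end{proof}

\subsection{Exponents and Complexity}
For a problem with finite cost at every horizon, define its \emph{exponent} as $\limsup_n \log\cost(n)/\log n$.

\begin{theorem}\label{thm:exp}
The following are equivalent for a real number $\theta$.
\begin{enumerate}
\item $\theta$ is the exponent of some problem.
\item $\theta$ is the exponent of some problem with the free plant.
\item $\theta\in[0,1]$, and $\theta$ is the upper limit of a computable sequence of rationals.
\end{enumerate}
The equivalence also holds if upper limits are replaced by limits throughout.
\end{theorem}

\begin{proof}
Clearly, 2 implies 1. A finite cost is $O(n)$ and is computable by exhaustive search. Approximating $\log\cost(n)/\log n$ within $1/n$ shows that 1 implies 3.

Assume 3. For $\theta=0$, take $K=A^*$. For $\theta=1$, take $A_1=\{\#,0,1\}$, $A_2=\{\#,0',1'\}$ and
\[
 K=(\#\{00',\,0'0,\,11',\,1'1\})^*.
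\]
Membership is determined by the two observations. It tests the equality of two bit strings, so different strings need different reports and the cost is $\Theta(n)$.

Let $0<\theta<1$. Choose rationals with $0\le\gamma<\alpha<\theta<\beta<1/(2-\gamma)$. Let $\theta_1,\theta_2,\dots$ be the given sequence. Clamping its terms to $[\alpha,\beta]$ changes neither its upper limit nor its convergence.

Let $T_i$ be the time a fixed machine needs to write $\theta_1,\dots,\theta_i$. Put $J_1=1$ and $J_{i+1}=\max\{(i+1)J_i,T_{i+1}\}$. Define
\[
 \vartheta_j=\theta_i\ \text{ for } J_i\le j<J_{i+1},\qquad
 \phi(j)=\vartheta_1+\dots+\vartheta_j,\qquad
 f(n)=2^{\lfloor\phi(\lfloor\log n\rfloor)\rfloor}.
\]
Running the machine for $j$ steps determines all $J_i\le j$ and the corresponding terms $\theta_i$. Hence $\phi(j)$ is computable in time polynomial in $j$, and $f\in\RR[\alpha,\beta]$.

The averages $\phi(j)/j$ have upper limit at most $\theta$. At $j=J_{i+1}-1$, the average is $\theta_i+O(1/i)$. Hence their upper limit is $\theta$. They converge if the $\theta_i$ do. Theorem~\ref{thm:window} now gives the required specification.
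\end{proof}

In particular, a regular specification in the free plant can need $n^{\theta+o(1)}$ bits for a noncomputable $\theta$. An example is the number whose binary digits encode the halting problem. Even rates with simple descriptions cannot be recognized from the generators.

\begin{theorem}\label{thm:rice}
Let $f_0$ and $f_1$ be rates in $O(n)$ with $f_0\ne\Theta(f_1)$. No algorithm, given a problem with three supervisors whose cost is promised to be $\Theta(f_0)$ or $\Theta(f_1)$, decides which case holds. If both rates have index below $1/2$, this remains true for the free plant on a fixed architecture with three supervisors and eight events.
\end{theorem}

\begin{proof}
Given a Turing machine, let $f(n)=f_0(n)$ if it does not halt within $\log n$ steps. If it halts after $T\le\log n$ steps, let $f(n)=\max\{f_0(2^T),f_1(n)\}$. Then $f$ is nondecreasing and polynomial-time computable. It is $\Theta(f_1)$ if the machine halts, and equals $f_0$ otherwise.

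The growth conditions of Theorems~\ref{thm:plant} and~\ref{thm:cyclic} are invariant under constant factors, so $f$ inherits them. The constructions in these theorems need only a machine for $f$. They therefore reduce the halting problem to the stated problems.
\end{proof}

\section{Conclusion}
Finiteness of the plant and the specification says little about how the need for communication grows. Every rate in $O(n)$ occurs with three supervisors, and every rate of index below one occurs in the free plant. The exponents are restricted only by the linear upper bound and by the computability of the cost.

Two questions remain open. Our architectures for the free plant grow as the index approaches one, and we do not know whether a single architecture realizes all exponents. We also do not know which rates between $\log n$ and $n$ occur in the free plant when the supervisors may interact.

\appendix
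\section{Proof of Lemma~\ref{lem:inv}}
\begin{proof}
Put $\mu(n)=n/f(n)^\kappa$. For all $n\le n'$, there is a $\theta\in[\alpha,\beta]$ with $f(n')/f(n)=\Theta((n'/n)^\theta)$, where the constants do not depend on $n$ and $n'$. Then $\mu(n')/\mu(n)=\Theta((n'/n)^{1-\kappa\theta})$ and $1-\kappa\theta\ge1-\kappa\beta>0$. Therefore $\mu(n)=\Omega(n^{1-\kappa\beta})$, and
\begin{equation}\label{eq:inv}
 \Bigl(\frac{f(n')}{f(n)}\Bigr)^{\rho}
 =\Theta\Bigl(\Bigl(\frac{\mu(n')}{\mu(n)}\Bigr)^{\theta'}\Bigr),
 \qquad\text{where }\ \theta'=\frac{\rho\theta}{1-\kappa\theta}\in[\alpha',\beta'].
\end{equation}

Let $N(m)$ be the least power of two with $\mu(N(m))\ge m$, and define $g(m)=\lceil f(N(m))^\rho\rceil$. The function $N$ is nondecreasing and polynomially bounded. Hence $g$ is nondecreasing and computable in time polynomial in $\log m$.

Since $\mu(1)\le1$ and $\mu(2n)\le2\mu(n)$, we have $m\le\mu(N(m))\le2m$. Applying~\eqref{eq:inv} to $N(m)\le N(m')$ gives $g\in\RR[\alpha',\beta']$. Finally, for $m=\lceil\mu(n)\rceil$, the values $\mu(n)$ and $\mu(N(m))$ agree up to a constant factor. By~\eqref{eq:inv}, $g(m)=\Theta(f(n)^\rho)$.
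\end{proof}

\section{Auxiliary Results}
The first lemma restates the theorem that a conformal and chordal hypergraph is acyclic.

\begin{lemma}[\cite{BFMY}]\label{lem:bfmy}
In a cyclic architecture, one of the following holds.
\begin{enumerate}
\item Some set of at least three events lies in no alphabet, while each of its proper subsets lies in some alphabet.
\item There are events $e_1,\dots,e_r$, $r\ge4$, such that two distinct ones lie in a common alphabet exactly when they are cyclically consecutive.
\end{enumerate}
\end{lemma}

\begin{lemma}[Lindsey's lemma, see \cite{KN}]\label{lem:lindsey}
If $a$ and $b$ are independent and uniform in $\{0,1\}^\ell$, then $|\E\,\varphi(a)\psi(b)(-1)^{a\cdot b}|\le2^{-\ell/2}$ for all $\varphi,\psi\colon\{0,1\}^\ell\to\{0,1\}$.
\end{lemma}

\begin{lemma}[Iterated Cauchy--Schwarz inequality, cf.\ \cite{BNS}]\label{lem:box}
Let $G,\xi_1,\dots,\xi_d\colon[t]^d\to[-1,1]$, where $\xi_i$ does not depend on coordinate $i$. Let $\pi,\pi^0,\pi^1$ be independent and uniform in $[t]^d$, and put $\pi^\omega=(\pi_1^{\omega_1},\dots,\pi_d^{\omega_d})$. Then
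\[
 \Bigl|\E_\pi\,G(\pi)\prod_{i=1}^d\xi_i(\pi)\Bigr|^{2^d}\le\E_{\pi^0,\pi^1}\prod_{\omega\in\{0,1\}^d}G(\pi^\omega).
\]
\end{lemma}

\begin{lemma}[Discrepancy bound, see \cite{KN}]\label{lem:disc}
Let $s$ be a random word of $L$ of length at most $n$, with $\Pr[s\in K]\ge1/4$. Suppose that
\[
 \bigl|\Pr[s\in M\cap K]-\Pr[s\in M\setminus K]\bigr|\le\delta
\]
for every $M$ that is decomposable with respect to $L$. Then $\cov(n)\ge1/(4\delta)$, and every randomized interactive protocol for horizon $n$ sends at least $\log(1/(3\delta))$ bits in the worst case.
\end{lemma}

\begin{proof}
A decomposable sublanguage of $K$ has probability at most $\delta$, which gives the first bound. For the second, fix the random bits of a $c$-bit protocol so that it errs on $s$ with probability at most $1/3$. Each of its at most $2^c$ transcripts defines a decomposable language. Hence the probability of success minus the probability of error, which is at least $1/3$, is at most $2^c\delta$.
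\end{proof}

In our applications, $\Pr[s\in K]=(1-2^{-\ell})/2\ge1/4$, where $\ell\ge1$ is the length of the inner product.

\begin{thebibliography}{99}

\bibitem{BGKL}
L.~Babai, A.~G\'al, P.~G. Kimmel, and S.~V. Lokam.
\newblock Communication complexity of simultaneous messages.
\newblock {\em SIAM Journal on Computing}, 33(1):137--166, 2003.

\bibitem{BNS}
L.~Babai, N.~Nisan, and M.~Szegedy.
\newblock Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs.
\newblock {\em Journal of Computer and System Sciences}, 45(2):204--232, 1992.

\bibitem{BFM}
P.~Barcel\'o, D.~Figueira, and R.~Morvan.
\newblock Separating automatic relations.
\newblock In {\em MFCS}, 2023. arXiv:2305.08727.

\bibitem{BFMY}
C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis.
\newblock On the desirability of acyclic database schemes.
\newblock {\em Journal of the ACM}, 30(3):479--513, 1983.

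\bibitem{Ber}
J.~Berstel.
\newblock {\em Transductions and Context-Free Languages}.
\newblock Teubner, 1979.

\bibitem{CL}
C.~G. Cassandras and S.~Lafortune.
\newblock {\em Introduction to Discrete Event Systems}.
\newblock Springer, second edition, 2008.

\bibitem{CK11}
H.~Chakib and A.~Khoumsi.
\newblock Multi-decision supervisory control: Parallel decentralized architectures cooperating for controlling discrete event systems.
\newblock {\em IEEE Transactions on Automatic Control}, 56(11):2608--2622, 2011.

\bibitem{CKK}
A.~Chattopadhyay, A.~Krebs, M.~Kouck\'y, M.~Szegedy, P.~Tesson, and D.~Th\'erien.
\newblock Languages with bounded multiparty communication complexity.
\newblock In {\em STACS}, 2007.

\bibitem{HU}
J.~E. Hopcroft and J.~D. Ullman.
\newblock {\em Introduction to Automata Theory, Languages, and Computation}.
\newblock Addison-Wesley, 1979.

\bibitem{KM}
J.~Komenda and T.~Masopust.
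\newblock Computation of controllable and coobservable sublanguages in decentralized supervisory control via communication.
\newblock arXiv:1512.03267, 2015.

\bibitem{KT07}
R.~Kumar and S.~Takai.
\newblock Inference-based ambiguity management in decentralized decision-making: Decentralized control of discrete event systems.
\newblock {\em IEEE Transactions on Automatic Control}, 52(10):1783--1794, 2007.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan.
\newblock {\em Communication Complexity}.
\newblock Cambridge University Press, 1997.

\bibitem{Mey}
T.~Meyerovitch.
\newblock Growth-type invariants for $\mathbb{Z}^d$ subshifts of finite type and arithmetical classes of real numbers.
\newblock {\em Inventiones Mathematicae}, 184:567--589, 2011.

\bibitem{NW}
N.~Nisan and A.~Wigderson.
\newblock Rounds in communication complexity revisited.
\newblock {\em SIAM Journal on Computing}, 22(1):211--219, 1993.

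\bibitem{RW87}
P.~J. Ramadge and W.~M. Wonham.
\newblock Supervisory control of a class of discrete event processes.
\newblock {\em SIAM Journal on Control and Optimization}, 25(1):206--230, 1987.

\bibitem{RW92}
K.~Rudie and W.~M. Wonham.
\newblock Think globally, act locally: Decentralized supervisory control.
\newblock {\em IEEE Transactions on Automatic Control}, 37(11):1692--1708, 1992.

\bibitem{TT05}
P.~Tesson and D.~Th\'erien.
\newblock Complete classifications for the communication complexity of regular languages.
\newblock {\em Theory of Computing Systems}, 38(2):135--159, 2005.

\bibitem{Tr04}
S.~Tripakis.
\newblock Undecidable problems of decentralized observation and control on regular languages.
\newblock {\em Information Processing Letters}, 90(1):21--28, 2004.

\bibitem{Col}
Undecidability of colorability for automatic graphs and its consequences for separability problems.
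\newblock Preprint, arXiv:2612.50703.

\bibitem{VW}
E.~Viola and A.~Wigderson.
\newblock One-way multiparty communication lower bound for pointer jumping with applications.
\newblock {\em Combinatorica}, 29(6):719--743, 2009.

\bibitem{Yin}
X.~Yin.
\newblock Decentralized decision-making for finite-state systems over finite alphabets is undecidable.
\newblock arXiv:2606.18126, 2026.

\end{thebibliography}
\end{document}
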